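# Random linear systems with complex and block-sparse solutions – finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic [1] computed, in every finite dimension, the probability that $\ell_1$ minimization fails on a real Gaussian system with a sparse solution. His computation needs a polyhedral failure cone and a null-space that is uniform in a real Grassmannian. Both properties are lost for complex systems. We determine the exact failure probability for real and for complex Gaussian systems, with solutions that are sparse in blocks of any length. Complex $\ell_1$ minimization is a special case, and its formula is a sum weighted by Catalan numbers. As a consequence, the failure and success probabilities with $m$ complex equations are within explicit polynomial factors of those with $2m$ real equations. The two models therefore have the same large deviations exponents. In the two cases treated in [1], our result replaces the sum over faces by a single double integral.

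**Index Terms: Finite dimensions; complex linear systems; block-sparse solutions; $\ell_1$ minimization.**

## 1 Introduction

This paper extends the finite-dimensional analysis of [1]. We first describe the problem and then recall what is known about it.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=\dim_{\mathbb R}\mathbb F$. We split a vector $x\in\mathbb F^{nb}$ into $n$ blocks $x_1,\dots,x_n$ of length $b$. Suppose that $\tilde x$ has exactly $k\ge1$ nonzero blocks, and that $A\in\mathbb F^{m\times nb}$ and $A\tilde x$ are given. The usual convex method for finding $\tilde x$ is
$$
\min\ \sum_{j=1}^n\|x_j\|\quad\text{subject to}\quad Ax=A\tilde x, \tag{1}
$$
where $\|\cdot\|$ is the Euclidean norm. For $b=1$ this is the standard or the complex $\ell_1$, and in general it is called $\ell_2/\ell_1$.

We call a random vector or matrix *standard* if its real coordinates are independent with density $\pi^{-1/2}e^{-x^2}$. For standard $A$, let $p^{\mathbb F,b}_{err}(k,m,n)$ be the probability that $\tilde x$ is not the unique solution of (1), and let $p_{cor}=1-p_{err}$.

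The real problem is well understood. After the recovery guarantees of [2], the phase transitions were found in [3, 4, 5], and for blocks in [6]. Large deviations and finite-dimensional aspects of the real block problem are studied in [7]. For any convex objective, the real failure probability is a sum of conic intrinsic volumes. These concentrate [8], obey a central limit theorem [9], and are log-concave [10]. Exact evaluation is harder. Theorems 2 and 4 of [1] achieve it for the positive and the standard $\ell_1$ by summing products of internal and external angles (see also [11]). Related exact formulas cover Gaussian polytopes with unequal variances [12], beta polytopes [13], and symmetric cones [14].

This theory does not apply to a complex Gaussian matrix, because complex subspaces form a null set in the real Grassmannian. The complex $\ell_1$ transition was observed in [15] to agree with the real one for blocks of length two, and it was derived through message passing in [16]. Hermitian integral geometry [17, 18] expresses the measure of complex subspaces meeting a set through curvature integrals, which remain to be evaluated. To our knowledge, no exact formula for $p_{err}^{\mathbb C,b}$ was known, even for $b=1$.

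We compute $p_{err}^{\mathbb F,b}$ for both fields and all $b,k,m,n$. We do so by counting solutions of the optimality conditions with the Kac–Rice formula [19]. Optimality conditions were used in a similar way to obtain densities for the Lasso in [20]. Averaging a determinant over complex directions is also the mechanism of the variation formula in [17].

Section 2 derives the formula (Theorem 2) and compares the two fields (Theorem 3). Section 3 returns to the two problems of [1] (Theorem 4).

## 2 Real and complex $\ell_2/\ell_1$

Assume that the nonzero blocks of $\tilde x$ are the first $k$, and define the unit vector
$$
e=k^{-1/2}\big(\tilde x_j/\|\tilde x_j\|\big)_{j\le k}\in\mathbb F^{kb}.
$$
We begin with the familiar null-space condition.

**Theorem 1** (cf. [5, 6]; fixed location and directions of the nonzero blocks). *If*
$$
\sqrt k\,\operatorname{Re}(e^*w_{1:k})+\sum_{j>k}\|w_j\| \tag{2}
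$$
*is positive for every nonzero $w\in\ker A$, then $\tilde x$ is the unique solution of (1). If it is negative for some $w\in\ker A$, then $\tilde x$ is not a solution.*

This holds over both fields, since (2) is the directional derivative of the convex objective at $\tilde x$.

If $m\ge nb$, then $A$ is almost surely injective and $p_{err}=0$. If $m<kb$, then $\ker A_{1:k}$ is almost surely not orthogonal to $e$, and $p_{err}=1$. We therefore assume $kb\le m<nb$ and set
$$
N=n-k,\qquad d=m-kb,\qquad\text{so that}\quad 0\le d<Nb.
$$

The orthogonal complement of $A_{1:k}(e^\perp)$ has dimension $d+1$. Project $A_{1:k}e$ and the last $N$ column blocks of $A$ onto it. They are independent of this subspace. In an orthonormal basis we thus obtain an independent standard vector $c\in\mathbb F^{d+1}$ and standard matrix $G=(G_1,\dots,G_N)$, with $G_j\in\mathbb F^{(d+1)\times b}$. Let
$$
V=\min\Big\{\sum_{j=1}^N\|y_j\|\ :\ Gy=c\Big\}. \tag{3}
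$$
Almost surely, $w\mapsto(\alpha,y)=(-e^*w_{1:k},\,w_{k+1:n})$ is a bijection from $\ker A$ onto $\{Gy=\alpha c\}$. It turns (2) into $\sum_j\|y_j\|-\sqrt k\operatorname{Re}\alpha$. Hence (1) succeeds if $V>\sqrt k$ and fails if $V<\sqrt k$. We will see that $V$ has a density, so
$$
p_{err}^{\mathbb F,b}(k,m,n)=\mathbb P(V<\sqrt k). \tag{4}
$$

To find this density we use the following notation. The norm of a standard vector in $\mathbb F^b$ has density and distribution function
$$
f(s)=\frac{2s^{\beta b-1}e^{-s^2}}{\Gamma(\beta b/2)},\qquad F(s)=\int_0^sf.
$$
The symbol $[z^q]$ extracts the coefficient of $z^q$ from a polynomial, and gives zero if $q<0$. Derivatives and determinants are taken over $\mathbb R$.

### 2.1 Counting optimal points

Almost surely $G$ has full row rank. Then (3) and its dual,
$$
\max\{\operatorname{Re}c^*u:\ \|G_j^*u\|\le1\text{ for all }j\},
$$
both have solutions. Through $y_j=\mu_jG_j^*u$ and $\mu_j=\|y_j\|$, the optimal pairs $(y,u)$ correspond bijectively to the solutions $(u,\mu)$ of
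$$
\sum_j\mu_jG_jG_j^*u=c,\qquad \|G_j^*u\|\le1,\qquad\mu_j\ge0,\qquad\mu_j(1-\|G_j^*u\|)=0. \tag{5}
$$
Call $T=\{j:\|G_j^*u\|=1\}$ the active set. It is nonempty because $c\ne0$. A solution with active set $T$ is a zero of
$$
\Phi_T(u,\mu)=\Big(\sum_{j\in T}\mu_jG_jG_j^*u-c,\ \ \big(\tfrac12\|G_j^*u\|^2-\tfrac12\big)_{j\in T}\Big),\qquad \mu\in\mathbb R^T.
$$

**Lemma 1.** *Almost surely (5) has exactly one solution, and $\mu_j>0$ on its active set.*

*Proof.* Fix $T$. At a zero of $\Phi_T$, the derivative in $(G,c)$ is onto: one can vary $c$ and rescale each $G_j$. So the zeros $(G,c,u,\mu)$ form a smooth manifold, of the same dimension as the space of pairs $(G,c)$.

Project this manifold to $(G,c)$. The hypersurfaces $\{\mu_j=0\}$ have null images. By Sard's theorem, so do the critical points, which are the points where $\partial_{(u,\mu)}\Phi_T$ is singular. Thus almost surely, for every $T$, all zeros of $\Phi_T$ are isolated and have all $\mu_j\ne0$. The set of optimal pairs is then countable. It is also convex and nonempty, so it is a single point. $\square$

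Fix $T=\{1,\dots,l\}$ and write $\Phi=\Phi_T$ and $\mathcal J=|\det\partial_{(u,\mu)}\Phi|$. By Lemma 1 and the Kac–Rice formula, the density of $\mu\in(0,\infty)^l$ on the event that the active set is $T$ equals
$$
p_l(\mu)=\int_{u\ne0}p_{\Phi(u,\mu)}(0)\ \mathbb E[\mathcal J\mid\Phi(u,\mu)=0]\ \mathbb P(\|G_j^*u\|<1,\ j>l)\,\mathrm du. \tag{6}
$$
The formula is valid at the particular level $0$ for the following reason. Condition on the matrices $G_j/\|G_j\|_F$, $j\le l$. The equation $\Phi=0$ then expresses $(c,\|G_1\|_F,\dots,\|G_l\|_F)$, which has a density, as a smooth function of $(u,\mu)$. Equation (6) is the area formula for this function, followed by Tonelli's theorem.

Put
$$
s=1/\|u\|,\qquad\sigma=\sum_{j\le l}\mu_j,\qquad D=\operatorname{diag}(\mu),\qquad\Lambda=I+\mu\mu^T.
$$
At the optimal point, $\sigma=V$. By invariance we may take $u=(1/s,0,\dots,0)^T$. The last factor in (6) is $F(s)^{N-l}$.

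For $j\le l$, the equation $\frac12\|G_j^*u\|^2-\frac12=0$ says that the first row of $G_j$ has norm $s$. Its left side has density $sf(s)$ at zero. Multiplying $G_j$ on the right by a unitary matrix, we may take that row to be $(s,0,\dots,0)$. This changes neither $G_jG_j^*$ nor the law of the other rows.

Now $G_jG_j^*u$ is the first column of $G_j$, which we write as $(s,g_j)$. With $c=(c_1,c')$, the remaining equations are $c_1=s\sigma$ and $\sum_j\mu_jg_j=c'$. They contribute the density
$$
\pi^{-\beta(d+1)/2}\,e^{-s^2\sigma^2}\,(1+\|\mu\|^2)^{-\beta d/2}.
$$
Conditionally on them, the matrix with rows $g_j^*$ has the law of $\Lambda^{-1/2}B$, with $B\in\mathbb F^{l\times d}$ standard. Passing to polar coordinates in $u$ gives
$$
p_l(\mu)=\frac{2(1+\|\mu\|^2)^{-\beta d/2}}{\Gamma(\beta(d+1)/2)}\int_0^\infty s^{-\beta(d+1)-1}(sf(s))^lF(s)^{N-l}e^{-s^2\sigma^2}\,\mathbb E\mathcal J\ \mathrm ds, \tag{7}
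$$
where $\mathbb E\mathcal J$ is taken under the conditional law just described.

### 2.2 Jacobians

For $h=(h_1,h')\in\mathbb F\times\mathbb F^d$, we have $G_j^*h=(\zeta_j,C_jh')$. Here
$$
\zeta=sh_1\mathbf 1+\Lambda^{-1/2}Bh',
$$
and $B$ and the $C_j\in\mathbb F^{(b-1)\times d}$ are independent and standard. Thus
$$
\mathcal J=\left|\det\begin{pmatrix}W&Z^T\\Z&0\end{pmatrix}\right|,
$$
where $W$ is the matrix of the form $\sum_j\mu_j\|G_j^*h\|^2$ and $Zh=\operatorname{Re}\zeta$.

By row operations we may replace $W$ with $W-Z^TDZ$. Next replace the zero block with $-(\rho\Lambda)^{-1}$, take its Schur complement, and let $\rho\to\infty$. This yields
$$
\mathcal J=\frac{[\rho^l]\det q_\rho}{1+\|\mu\|^2},\qquad
q_\rho(h)=\rho\|\Lambda^{1/2}\operatorname{Re}\zeta\|^2+\sum_j\mu_j(\operatorname{Im}\zeta_j)^2+\sum_j\mu_j\|C_jh'\|^2. \tag{8}
$$
Let $a=\Lambda^{1/2}\mathbf 1$, so that $\|a\|^2=l+\sigma^2$. Completing the square in $\operatorname{Re}h_1$ extracts the factor $\rho s^2(l+\sigma^2)$ from $\det q_\rho$. It replaces the first term of $q_\rho$ by $\rho\|\Pi\operatorname{Re}(Bh')\|^2$, where $\Pi$ is the projection onto $a^\perp\subset\mathbb R^l$. From here the two fields differ.

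#### 2.2.1 Handling $\mathbb F=\mathbb R$

The remaining form on $\mathbb R^d$ is a weighted sum of squares of independent standard linear forms. The weight $\rho$ occurs $l-1$ times, and each $\mu_j$ occurs $b-1$ times. A standard $d\times d$ matrix has mean squared determinant $d!/2^d$. The Cauchy–Binet formula therefore gives
$$
\mathbb E\mathcal J=\frac{d!}{2^d}\,\frac{s^2(l+\sigma^2)}{1+\|\mu\|^2}\,P(\mu),\qquad P(\mu)=[z^{d+1-l}]\prod_{j=1}^l(1+z\mu_j)^{b-1}. \tag{9}
$$

#### 2.2.2 Handling $\mathbb F=\mathbb C$

The real and imaginary parts of a complex linear form are dependent, so the minors no longer have equal mean squares. Let $\omega$ have the semicircle density $\frac2\pi\sqrt{1-\omega^2}$ on $[-1,1]$. Its even moments are scaled Catalan numbers:
$$
\mathbb E_\omega\,\omega^{2r}=\frac{(2r)!}{4^r\,r!\,(r+1)!}. \tag{10}
$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_p\in\mathbb C^d$ be independent and standard. The real quadratic form*
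$$
h\mapsto\sum_j\big(\alpha_j(\operatorname{Re}\xi_j^*h)^2+\gamma_j(\operatorname{Im}\xi_j^*h)^2\big)
$$
*has expected determinant*
$$
d!\,(d+1)!\ [z^{2d}]\ \mathbb E_\omega\prod_{j=1}^p\big(1+\omega z(\alpha_j+\gamma_j)+z^2\alpha_j\gamma_j\big).
$$

*Proof.* By Cauchy–Binet, the determinant is a weighted sum of squared volumes, each spanned by $2d$ of the vectors $\xi_j,i\xi_j$. Consider a choice that uses both vectors for $d-r$ indices and one vector for $2r$ indices.

Apply Gram–Schmidt to the pairs first. Each contributes the fourth power of the distance from $\xi_j$ to the complex span of the earlier pairs. The squared distances are independent Gamma variables with shapes $d,d-1,\dots,r+1$. The other $2r$ vectors project to independent standard vectors in a real space of dimension $2r$. The mean squared volume is therefore
$$
\frac{(2r)!}{4^r}\prod_{j=r+1}^dj(j+1)=d!\,(d+1)!\ \mathbb E_\omega\,\omega^{2r}.
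$$
Summing over the choices gives the claim. $\square$

In (8), complete the square in $\operatorname{Im}h_1$ as well. This extracts the factor $s^2\sigma$. It replaces the second term by the quadratic form in $\operatorname{Im}(Bh')$ with matrix
$$
K=\Lambda^{-1/2}(D-\mu\mu^T/\sigma)\Lambda^{-1/2}.
$$
We have $Ka=0$. Let $\lambda_1,\dots,\lambda_{l-1}$ be the eigenvalues of $K$ on $a^\perp$. One real orthogonal matrix diagonalizes both $K$ and $\Pi$, and it preserves the law of $B$.

Lemma 2 now applies with the weight pairs $(\rho,\lambda_j)$ for $j<l$, and with $b-1$ copies of each $(\mu_j,\mu_j)$. Put
$$
R(x)=(1+2\omega x+x^2)^{b-1}.
$$
Taking the coefficient of $\rho^{l-1}$ in the lemma, we get
$$
\mathbb E\mathcal J=d!\,(d+1)!\,\frac{s^4\sigma(l+\sigma^2)}{1+\|\mu\|^2}\,[z^{2d+1-l}]\,\mathbb E_\omega\prod_{j<l}(\omega+z\lambda_j)\prod_{j\le l}R(z\mu_j).
$$
The matrix determinant lemma removes the eigenvalues:
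$$
\begin{aligned}
\omega\prod_{j<l}(\omega+z\lambda_j)&=\frac{\det\big(\omega I+zD+(\omega-z/\sigma)\mu\mu^T\big)}{1+\|\mu\|^2}\\
&=\frac{\prod_{j\le l}(\omega+z\mu_j)}{1+\|\mu\|^2}\cdot\frac\omega\sigma\sum_{j\le l}\frac{\mu_j(1+\sigma\mu_j)}{\omega+z\mu_j}.
\end{aligned}
$$
The second line uses $1=\sum_j\mu_j/\sigma$. We conclude that
$$
\mathbb E\mathcal J=d!\,(d+1)!\,\frac{s^4(l+\sigma^2)}{(1+\|\mu\|^2)^2}\sum_{j=1}^l(1+\sigma\mu_j)X_j(\mu), \tag{11}
$$
where
$$
X_j(\mu)=[z^{2d+1-l}]\ \mathbb E_\omega\Big[\mu_jR(z\mu_j)\prod_{j'\ne j}(\omega+z\mu_{j'})R(z\mu_{j'})\Big]. \tag{12}
$$

### 2.3 External and internal factors

The integral over $s$ in (7) plays the role of the external angle in [1]. Define
$$
\phi_{ext}(l,\sigma)=(l+\sigma^2)\int_0^\infty s^{\beta-1-\beta d}\,(sf(s))^l\,F(s)^{N-l}\,e^{-\sigma^2s^2}\,\mathrm ds. \tag{13}
$$
Insert (9) or (11) into (7), using the duplication formula for $\Gamma$ in the real case. The result is
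$$
p_l(\mu)=\phi_{ext}(l,\sigma)\times
\begin{cases}
\dfrac{2\,\Gamma(d/2+1)}{\sqrt\pi\,(1+\|\mu\|^2)^{d/2+1}}\,P(\mu),&\mathbb F=\mathbb R,\\[3mm]
\dfrac{2\,\Gamma(d+2)}{(1+\|\mu\|^2)^{d+2}}\displaystyle\sum_j(1+\sigma\mu_j)X_j(\mu),&\mathbb F=\mathbb C.
\end{cases} \tag{14}
$$
Let $\phi_{int}(l,\sigma)$ be the density obtained by pushing the second factor forward under $\mu\mapsto\sum_j\mu_j$. To evaluate it, write
$$
\Gamma(\theta)(1+\|\mu\|^2)^{-\theta}=2\int_0^\infty\tau^{2\theta-1}e^{-\tau^2(1+\|\mu\|^2)}\,\mathrm d\tau
$$
and substitute $\nu=\tau\mu$. The polynomials $P$ and $X_j$ are homogeneous of degrees $d+1-l$ and $2d+2-l$, and $1+\sigma\mu_j=(\tau+\sigma\nu_j)/\tau$. So the powers of $\tau$ cancel in both cases.

Put $S=\sum_j\nu_j$ and $Q=\|\nu\|^2+S^2/\sigma^2$. Change variables from $\tau$ to $\sigma=S/\tau$, with Jacobian $S/\sigma^2$. Then $\tau+\sigma\nu_j=\frac\sigma2\partial_jQ$, and we obtain
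$$
\phi^{\mathbb R}_{int}=\frac4{\sqrt\pi\,\sigma^2}\int_{\mathbb R_+^l}S\,P\,e^{-Q}\,\mathrm d\nu, \tag{15}
$$
$$
\phi^{\mathbb C}_{int}=\frac2\sigma\int_{\mathbb R_+^l}S\sum_jX_j\,(\partial_jQ)\,e^{-Q}\,\mathrm d\nu=\frac2\sigma\int_{\mathbb R_+^l}\sum_j(X_j+S\,\partial_jX_j)\,e^{-Q}\,\mathrm d\nu. \tag{16}
$$
The integration by parts has no boundary term, because $\nu_j$ divides $X_j$.

The coordinates of $\nu$ are now coupled only through $S$. We separate them with
$$
e^{-S^2/\sigma^2}=\frac\sigma{\sqrt\pi}\int_{\mathbb R}e^{-\sigma^2t^2+2itS}\,\mathrm dt,\qquad
Se^{-S^2/\sigma^2}=\frac{\sigma^3}{\sqrt\pi}\int_{\mathbb R}(-it)\,e^{-\sigma^2t^2+2itS}\,\mathrm dt. \tag{17}
$$
For a polynomial $g(x)$, write
$$
\langle g\rangle_t=\int_0^\infty g(x)e^{-x^2+2itx}\,\mathrm dx.
$$
This is a linear combination of the functions $\psi_j=\langle x^j\rangle_t$, which are given by
$$
\psi_0=\tfrac{\sqrt\pi}2e^{-t^2}(1+i\operatorname{erfi}t),\qquad\psi_1=\tfrac12+it\psi_0,\qquad\psi_{j+1}=\tfrac j2\psi_{j-1}+it\psi_j\quad(j\ge1).
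$$
Here $\operatorname{erfi}t=\frac2{\sqrt\pi}\int_0^te^{x^2}\mathrm dx$. After inserting (17), the integrals converge absolutely, and Fubini's theorem gives
$$
\phi^{\mathbb R}_{int}(l,\sigma)=\frac{4\sigma}\pi\int_{\mathbb R}(-it)\,e^{-\sigma^2t^2}\,[z^{d+1-l}]\big\langle(1+zx)^{b-1}\big\rangle_t^{\,l}\,\mathrm dt, \tag{18}
$$
$$
\phi^{\mathbb C}_{int}(l,\sigma)=\frac{2l}{\sqrt\pi}\int_{\mathbb R}e^{-\sigma^2t^2}\,[z^{2d+1-l}]\,\mathbb E_\omega\Big[\big\langle(\omega+zx)R(zx)\big\rangle_t^{\,l-1}\big\langle(1-it\sigma^2\partial_x)(xR(zx))\big\rangle_t\Big]\mathrm dt. \tag{19}
$$
By (10), the expectation in (19) is a finite sum. There are $\binom Nl$ active sets of size $l$. Together with (4), this proves the main theorem.

**Theorem 2** (Exact performance of real and complex $\ell_2/\ell_1$ – finite dimensions). *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $b,k\ge1$ and $kb\le m<nb$. Let $A\in\mathbb F^{m\times nb}$ be standard, or have a null-space uniformly distributed among the $\mathbb F$-subspaces of codimension $m$. For every fixed $\tilde x$ with exactly $k$ nonzero blocks, (1) fails with probability*
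$$
p_{err}^{\mathbb F,b}(k,m,n)=\sum_{l=1}^{N}\binom Nl\int_0^{\sqrt k}\phi_{int}(l,\sigma)\,\phi_{ext}(l,\sigma)\,\mathrm d\sigma. \tag{20}
$$
*Here $N=n-k$, $d=m-kb$, the factor $\phi_{ext}$ is given by (13), and $\phi_{int}$ is given by (18) or (19). Integrating over $(\sqrt k,\infty)$ instead gives $p_{cor}$. The function $\binom Nl\phi_{int}\phi_{ext}$ is the density of $V$ on the event that the solution of (3) has $l$ nonzero blocks.*

### 2.4 Concrete results – complex $\ell_1$

Let $\mathbb F=\mathbb C$ and $b=1$. Then $R=1$, and only $l=d+1+r$ with $0\le r\le d$ contributes. The coefficient needed in (19) is
$$
[z^{d-r}](\omega\psi_0+z\psi_1)^{d+r}=\binom{d+r}{2r}\omega^{2r}\psi_0^{2r}\psi_1^{d-r}.
$$
Since $F(s)=1-e^{-s^2}$, the external factor is a rational function of $\sigma$. With $l=d+1+r$, Theorem 2 becomes
$$
\begin{aligned}
p^{\mathbb C,1}_{err}=\frac{N!}{\sqrt\pi}\sum_{r=0}^{\min(d,\,N-d-1)}\frac{2^{d+1-r}}{r!\,(d-r)!}\int_0^{\sqrt k}&\ \sum_{j=0}^{N-l}\frac{(-1)^j\,(\sigma^2+l)}{j!\,(N-l-j)!\,(\sigma^2+l+j)^{r+2}}\\
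&\times\int_{\mathbb R}e^{-\sigma^2t^2}\psi_0^{2r}\psi_1^{d-r}(\psi_1-it\sigma^2\psi_0)\,\mathrm dt\,\mathrm d\sigma.
\end{aligned} \tag{21}
$$

The two extreme values of $m$ can be checked directly.

- For $m=n-1$, (14) equals $2^NN!\,(1+\|\mu\|^2)^{-N-1}\prod_j\mu_j$. This is the density of the moduli of the entries of $G^{-1}c$.
- For $m=k$, (14) gives $p_{cor}^{\mathbb C,1}=1/\binom nk$, in agreement with $V=|c|/\max_j|G_j|$.

The field matters in finite dimensions. For instance, $p^{\mathbb C,1}_{err}(1,1,2)=1/2$. The real problem with the same objective and the same number of real equations has $p^{\mathbb R,2}_{err}(1,2,2)=1/\sqrt2$.

### 2.5 Asymptotics

We now show that this discrepancy is at most polynomial in $L=nb$. We compare, term by term in (20), the complex problem with parameters $(b,d)$ and the real problem with parameters $(2b,2d)$. They share $f$ and $F$. The terms of both vanish unless $l\le2d+1$ and $bl\ge d+1$, so we assume these inequalities. Note that $d+1\le bN\le L-1$.

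**Internal factors.** Write the polynomial of the real problem as
$$
P(\nu)=[z^{2d+1-l}]\prod_j(1+z\nu_j)^{2b-1}=\sum_\alpha P_\alpha\nu^\alpha.
$$
Let $\bar X_j$ be (12) with $\omega$ set equal to $1$. Then
$$
\bar X_j=\nu_j\sum_\alpha\Big(1-\frac{\alpha_j}{2b-1}\Big)P_\alpha\nu^\alpha.
$$
So $\sum_j\bar X_j\le SP$, and the coefficient of $\nu^\alpha$ in $\sum_j\partial_j\bar X_j$ is $P_\alpha$ times
$$
\sum_j(\alpha_j+1)\Big(1-\frac{\alpha_j}{2b-1}\Big).
$$
This sum is at most $\sum_j(\alpha_j+1)=2d+1$. Since $2d+1\ne2bl$, some $\alpha_j$ is at most $2b-2$, and its term is at least $1$.

After multiplication by $z^{l-1}$, the expression inside the expectation in (12) is a polynomial in $\omega z$, $z^2$ and $\mu$ with nonnegative coefficients. Only the moments (10) with $r\le d$ therefore occur. They lie between $\frac12(d+1)^{-3/2}$ and $1$. From (15) and (16) we get
$$
\frac1{2(d+1)^{3/2}}\ \le\ \frac2{\sqrt\pi\,\sigma}\cdot\frac{\phi^{\mathbb C}_{int}}{\phi^{\mathbb R}_{int}}\ \le\ 2(d+1). \tag{22}
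$$

**External factors.** The ratio $\phi_{ext}^{\mathbb C}/\phi_{ext}^{\mathbb R}$ is the mean $\mathbb Es$ under the probability density proportional to
$$
s^{2(bl-d)}F(s)^{N-l}e^{-(\sigma^2+l)s^2}.
$$
The function $F$ increases, while $F(s)/s^{2b}$ decreases. In the likelihood ratio order, this density thus lies between those proportional to $s^2e^{-(\sigma^2+l)s^2}$ and $s^{2(bN-d)}e^{-(\sigma^2+l)s^2}$. Hence
$$
\mathbb Es\ge\frac2{\sqrt{\pi(\sigma^2+l)}},\qquad\mathbb Es^2\le\frac{bN-d+1/2}{\sigma^2+l}. \tag{23}
$$
Let $v_{\mathbb C}$ and $v_{\mathbb R}$ be the two densities of $V$. Combining (22) with (23) and summing over $l$ gives
$$
\frac{\sigma}{2L^{3/2}\sqrt{\sigma^2+N}}\ v_{\mathbb R}(\sigma)\ \le\ v_{\mathbb C}(\sigma)\ \le\ 2L^{3/2}\,v_{\mathbb R}(\sigma). \tag{24}
$$

**Small values of $V$.** Let $\varepsilon=1/(2\sqrt L)$. For $\sigma\ge\varepsilon$, the factor on the left of (24) is at least $\frac14L^{-5/2}$. It remains to control the real mass below $\varepsilon$.

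By (14), the $l$-th term of $v_{\mathbb R}$ is a constant times
$$
\phi^{\mathbb R}_{ext}(l,\sigma)\ \sigma^{2d}\int_{\eta\ge0,\ \sum_j\eta_j=1}\frac{P(\eta)}{(1+\sigma^2\|\eta\|^2)^{d+1}}\,\mathrm d\eta.
$$
Its logarithmic derivative with respect to $\sigma^2$ is at least $-\mathbb Es^2-(d+1)$. By (23) and $L\ge2$, this is at least $-(L+\frac12)\ge-\frac54L$. So $v_{\mathbb R}(\sigma)\le3v_{\mathbb R}(\sigma+\varepsilon)$ for $\sigma\le\varepsilon$. Since $2\varepsilon\le\sqrt k$, the real problem satisfies
$$
\mathbb P(\varepsilon<V<\sqrt k)\ge\tfrac14\,\mathbb P(V<\sqrt k).
$$
Integrating (24) now proves the following.

**Theorem 3** ($m$ complex equations versus $2m$ real equations). *For all $b,k\ge1$ and $kb\le m<nb$,*
$$
\frac1{16\,(nb)^{5/2}}\ \le\ \frac{p^{\mathbb C,b}_{err}(k,m,n)}{p^{\mathbb R,2b}_{err}(k,2m,n)}\ \le\ 2\,(nb)^{3/2}.
$$
*The same bounds hold with $p_{cor}$ in place of $p_{err}$.*

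The logarithms of the two probabilities thus differ by $O(\log L)$, uniformly in all parameters. Every large deviations exponent of the real block problem, on either side of its transition, is also that of the complex problem.

For an explicit bound, let $\delta$ be the statistical dimension of the descent cone of the objective at $\tilde x$, viewed in $\mathbb R^{2L}$. Theorem II of [8] bounds the real failure probability when $2m\ge\delta$, and the real success probability when $2m\le\delta$, by $4e^{-(2m-\delta)^2/(16L)}$. By Theorem 3, the corresponding complex probabilities are at most
$$
8L^{3/2}e^{-(2m-\delta)^2/(16L)}.
$$

## 3 Standard and positive $\ell_1$

We now take $\mathbb F=\mathbb R$ and $b=1$, the setting of [1], and drop the superscripts. For nonnegative $\tilde x$, the positive $\ell_1$ is (1) with the added constraint $x\ge0$. We denote its success probability by $p^+_{cor}$.

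### 3.1 Handling the standard $\ell_1$

Only $l=d+1$ contributes to (20), and $P=1$. Since $\sum_j\partial_jQ=2(1+l/\sigma^2)S$, the integrand in (15) is a divergence. Integrating it to the $l$ facets of the orthant and applying (17) gives
$$
(l+\sigma^2)\,\phi_{int}=\frac{2l}{\sqrt\pi}\int_{\mathbb R_+^d}e^{-Q}\,\mathrm d\nu=\frac{2l\sigma}\pi\int_{\mathbb R}e^{-\sigma^2t^2}\psi_0^d\,\mathrm dt.
$$
Here $F=\operatorname{erf}$ and $f(s)\psi_0(t)=e^{-s^2-t^2}(1+i\operatorname{erfi}t)$. Also $l\binom Nl=(n-m)\binom Nd$. The density of $V$ is therefore
$$
\binom Nd\frac{2\sigma}\pi\int_0^\infty\!\!\int_{\mathbb R}s\,e^{-(\sigma^2+d)(s^2+t^2)}(1+i\operatorname{erfi}t)^d\,\mathrm dt\ \mathrm d\big(\operatorname{erf}(s)^{n-m}\big).
$$
The integral over $\sigma>\sqrt k$ is elementary, and Fubini's theorem applies because $\psi_0$ is bounded. The result, stated as (27) below, involves the function
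$$
H(s)=\frac1\pi\int_{\mathbb R}\frac{s\,e^{-m(s^2+t^2)}}{s^2+t^2}\,(1+i\operatorname{erfi}t)^{m-k}\,\mathrm dt. \tag{25}
$$

### 3.2 Handling the positive $\ell_1$

Let $a_j$ be the columns of $A$, and let $U=\{u:a_j^Tu=1,\ j\le k\}$. Almost surely $a_1,\dots,a_k$ are linearly independent. By strict complementarity in linear programming, the positive $\ell_1$ then succeeds exactly when some $u\in U$ has $a_j^Tu<1$ for all $j>k$. The standard $\ell_1$ succeeds exactly when some $u\in U$ has $|a_j^Tu|<1$ for all $j>k$.

Let $\chi$ equal $1$ on nonempty sets and $0$ on the empty set. For a convex set $C$ and a vector $a$, the image $a^TC$ is an interval. Hence
$$
\chi(C\cap\{a^Tu<1\})+\chi(C\cap\{-a^Tu<1\})=\chi(C)+\chi(C\cap\{|a^Tu|<1\}).
$$
Applying this to each of the last $N$ columns in turn gives
$$
\sum_{\epsilon\in\{\pm1\}^N}\chi\big(U\cap\{\epsilon_ja_j^Tu<1,\ j>k\}\big)=\sum_{J\subseteq\{k+1,\dots,n\}}\chi\big(U\cap\{|a_j^Tu|<1,\ j\in J\}\big).
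$$
Sign changes and permutations of the columns preserve the law of $A$. Taking expectations, we get
$$
p^+_{cor}(k,m,n)=2^{-N}\sum_{j=0}^N\binom Nj\,p_{cor}(k,m,k+j). \tag{26}
$$
The probabilities with $j\le d$ equal one. For the others we use Section 3.1, the identity $\binom Nj\binom jd=\binom Nd\binom{N-d}{j-d}$, and the binomial theorem. We collect the two results.

**Theorem 4** (Standard and positive $\ell_1$ without the sum over faces). *For $1\le k\le m<n$ and $H$ as in (25),*
$$
p_{cor}(k,m,n)=\binom{n-k}{m-k}\int_0^\infty H(s)\,\mathrm d\big(\operatorname{erf}(s)^{n-m}\big), \tag{27}
$$
$$
p^+_{cor}(k,m,n)=2^{k-n}\left[\sum_{j=0}^{m-k}\binom{n-k}j+\binom{n-k}{m-k}\int_0^\infty H(s)\,\mathrm d\big((1+\operatorname{erf}s)^{n-m}\big)\right]. \tag{28}
$$

### 3.3 Concrete results and face counting

For $m-k\le1$, the imaginary part in (25) integrates to zero, and $H(s)=\operatorname{erfc}(\sqrt m\,s)$. Then (27) gives $p_{cor}(3,4,5)=\frac4\pi\arctan\frac12$ and $p_{cor}(3,4,6)=\frac6\pi\arcsin\frac15$. By (26),
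$$
1-p^+_{cor}(3,4,6)=\frac12-\frac3{2\pi}\arctan\frac12-\frac3{4\pi}\arcsin\frac15=0.23055\ldots
$$
For this triple, Table 2 of [1] reports $0.2305$ from the angle sum and $0.2307$ from simulation.

Success of the standard $\ell_1$ is equivalent to the survival of a face of the crosspolytope under $A$ [3]. Multiplying (27) by $2^k\binom nk$ therefore gives the expected number of $(k-1)$-faces of a randomly projected crosspolytope. This is a one-term form of the angle sum used in [11].

## 4 Conclusion

Theorem 2 extends the exact characterization of [1] to complex systems and to all block lengths. The curvature of the failure cone enters through polynomial weights, and the complex structure enters through one average over the semicircle law. That average changes the finite-dimensional probabilities but, by Theorem 3, not their exponential rates.

The derivation uses Gaussian conditioning throughout. It does not cover matrices with independent non-Gaussian entries, for which [1] also asks for exact formulas. Another natural question is the recovery of several jointly sparse vectors measured by the same matrix, which would need a replacement for Lemma 2.
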